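# Range-space solvers with fixed-accuracy products, and their optimality for severely ill-conditioned least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $(\gamma I_n+K^TL)s=b$, with $\gamma>0$ and $K,L$ of size $m\times n$, $m\le n$. Each product by $K^T$ or $L$ carries a worst-case relative forward error $\tau$, and all other arithmetic is exact. Let $\kappa$ bound $\max(\|K\|,\|L\|)^2/\gamma$. For $L=K$ and any fixed $\tau\le10^{-3}$, we give a randomized method that solves an equivalent augmented system to relative residual $O(\tau)$. It uses $T=O((r+\log\log\kappa)\log\kappa)$ products and storage $O(n+T^4)$, where $r\le 2m$ is a given bound on the effective dimension. The result extends to $L\ne K$, with a tolerance and constants depending on the norm of the inverse of the augmented matrix.

Conversely, for large $m$ and $m^8\le\kappa\le\exp(2^m)$, every algorithm for regularized least squares must request $\Omega(m\log\kappa)$ digits in total in the worst case, however it varies its tolerances. In this range, and for $\tau\le10^{-3}$, the optimal number of products for a constant target accuracy is $\Theta(m(1+\log\kappa/\log(1/\tau)))$. It is attained with storage $O(n)+\mathrm{poly}(m,\log\kappa)$.

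**Keywords:** range-space methods, inexact matrix products, forward error, lower bounds, data assimilation.

## 1 Introduction and motivation

Regularized under-determined inverse problems lead to linear systems

$$(\gamma I_n+K^TL)s=b,\qquad K,L\in\mathbb R^{m\times n},\quad\gamma>0. \tag{1.1}$$

In data assimilation, $n$ is so large that a basis of vectors of length $n$ cannot be stored. Products by $K^T$ and $L$ are also so expensive that one would like to compute them crudely.

Gratton, Toint and Tshimanga (2009), building on Gratton and Tshimanga (2009), addressed both difficulties. Their range-space Krylov methods store basis vectors through short pre-images by $K^T$. They also advocated the *forward-error model*, in which a product with exact value $u$ returns $\tilde u$ such that

$$\|\tilde u-u\|\le\tau\|u\|. \tag{1.2}$$

Let $\kappa$ bound $\max(\|K\|,\|L\|)^2/\gamma$. Their residual estimate (Theorem 3.6) contains a term of order $\tau\kappa\gamma$ times the norm of the iterate's coordinate vector. In the worst case, it therefore guarantees a reduction of the residual only when $\tau\kappa$ is small. They left the design of a robust variable accuracy scheme open.

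There is a tension between the two economies. Short storage and termination in about $m$ steps both rely on the iteration staying in the range of $K^T$, and errors of size $\tau$ leave this range at every product. We ask whether the benefits of low rank survive when $\tau$ is fixed while $n$ and $\kappa$ are arbitrarily large, and at what cost.

We show that they do. For $L=K$, products with three correct digits suffice whatever the conditioning. Their number is governed by the effective dimension and $\log\kappa$, and the storage is $O(n)$ plus a term independent of $n$ (Theorem 3.5). Accuracy is measured by the residual of an augmented system, which controls the excess of the least-squares objective. The unsymmetric case is covered too, with constants depending on a stability parameter.

For $L=K$, $\tau\le10^{-3}$, large $m$ and $m^8\le\kappa\le\exp(2^m)$, we then show that the number of products needed for a constant target accuracy is

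$$\Theta\!\left(m\Big(1+\frac{\log\kappa}{\log(1/\tau)}\Big)\right). \tag{1.3}$$

The lower bound allows randomization and unlimited storage. Low storage thus costs only a constant factor in products.

Relaxation strategies for inexact Krylov methods are analyzed by Simoncini and Szyld (2003), van den Eshof and Sleijpen (2004), and Gratton, Simon, Titley-Peloquin and Toint (2021). Their tolerances, once expressed in the form (1.2), tighten as the conditioning worsens. Gradient methods tolerate a fixed relative error, but their dimension-free bounds are polynomial in $\kappa$. Vasin and Gasnikov (2026) review these bounds and prove a polynomial lower bound for linear-span methods. Lower bounds for exact products are given by Braverman, Hazan, Simchowitz and Woodworth (2020) and by Dereziński, Epperly and Meyer (2026). Since $m$ exact products determine $K$, such bounds cannot yield the second factor in (1.3). Sketching methods governed by the effective dimension (Avron, Clarkson and Woodruff, 2017, Lacotte and Pilanci, 2020) assume accurate access to the matrix.

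Several of our tools come from elsewhere. Removing ill-conditioning a few digits at a time is the principle of Rump's (2009) inversion method. We count model updates by the determinant argument of online regression (Azoury and Warmuth, 2001), and online learning has been used for quasi-Newton matrices by Jiang and Mokhtari (2024). Refinement from a projected problem appears in Zhang, Mahdavi, Jin, Yang and Zhu (2013). We also use the sampling estimator of Clarkson, Hazan and Woodruff (2012) and the sketch-switching idea of Ben-Eliezer, Jayaram, Woodruff and Yogev (2020). Hiding a hard problem behind a dominant random term, as we do in the lower bound, is related to the construction of Marsden, Sharan, Sidford and Valiant (2022).

Section 2 derives the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 discusses what remains open.

## 2 A range-space secant method

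We assume $n\ge m\ge2$. After dividing $K$ and $L$ by $\sqrt\gamma$ and $b$ by $\gamma$, we may take $\gamma=1$. The errors in (1.2) may depend on $K$, $L$ and all vectors submitted so far, and need not repeat when a vector is submitted twice. They depend on the solver's random numbers only through the submitted vectors. All other arithmetic is exact, and storage is counted in scalars.

We work with the augmented system

$$Az=h,\qquad A=I+M,\qquad M=\begin{pmatrix}0&K^T\\-L&0\end{pmatrix},\qquad z=\begin{pmatrix}s\\y\end{pmatrix}, \tag{2.1}$$

which is equivalent to (1.1) for $h=(b,0)$. Vectors of $\mathbb R^{n+m}$ are called *long*. One product by $K^T$ and one by $L$ give a product by $M$ satisfying (1.2).

We assume that $A$ is nonsingular, set $N=A^{-1}M=I-A^{-1}$, and suppose that bounds

$$\mu\ge\max(1,\|N\|),\qquad r\ge\max(1,\|N\|_F^2),\qquad\kappa\ge\max(3,\|M\|^2)$$

are given. Since $M$ has rank at most $2m$, one may always take $r=2m\mu^2$.

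If $L=K$, then $M$ is skew-symmetric and $\|Az\|^2=\|z\|^2+\|Mz\|^2$. We can then take $\mu=1$, and

$$\|N\|_F^2=2\sum_i\frac{\sigma_i(K)^2}{1+\sigma_i(K)^2}.$$

This is twice the effective dimension, known in data assimilation as the number of degrees of freedom for signal. The choice $h=(0,-d)$ corresponds to minimizing $f(s)=\|s\|^2+\|Ks-d\|^2$. If $s_*$ is the minimizer, then

$$f(s)-f(s_*)=\|s-s_*\|^2+\|K(s-s_*)\|^2\le\|Az-h\|^2,\qquad f(0)=\|h\|^2. \tag{2.2}$$

The method keeps its basis in a finite-dimensional Euclidean *working space* $\mathcal H$. This space is connected to the long vectors by linear maps $S:\mathbb R^{n+m}\to\mathcal H$ and $R:\mathcal H\to\mathbb R^{n+m}$. For some $\Theta\ge1$, we require

$$\|Su\|\le2\|u\|\quad\text{and}\quad\|N(RS-I)u\|\le\tfrac1{16}\|u\|\qquad\text{for all }u\in\mathrm{range}(M), \tag{2.3}$$

$$\|NR\|\le2\mu,\qquad\|NR\|_F^2\le4r,\qquad\|R\|\le\Theta. \tag{2.4}$$

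Each inexact value $\tilde u$ of a product $u=Mx$ is converted to a vector $\hat u\in\mathcal H$ satisfying

$$\|\hat u-Su\|\le\hat\tau\|u\|,\qquad\text{where}\quad\tau\le\hat\tau\le\frac1{320\mu}. \tag{2.5}$$

Note that $RSu$ may be very far from $u$. Only the part of the difference seen by $N$ has to be small.

The outer loop is iterative refinement, in $J=\lceil\log_2(16\mu\Theta/\epsilon)\rceil$ stages for a given $\epsilon\in(0,1)$. The inner loop maintains an orthonormal basis $V$ in $\mathcal H$ and a least-squares model $W$ of the residual, with normal matrix $\Lambda$. The model has one column, or *slot*, per basis vector and one per stage. *Opening a slot* means appending a zero column to $W$ and replacing $\Lambda$ by $\mathrm{diag}(\Lambda,\beta)$, where

$$\nu=40\mu\hat\tau\le\tfrac18,\qquad\beta=\frac{\nu^2}{81\mu^2\kappa}.$$

We normalize $\|h\|=1$.

> **Algorithm 2.1: $z=$ RSSEC($K,L,h$)**
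>
> 1. Set $z=0$ and $h_0=h$. Let $V$, $W$ and $\Lambda$ be empty.
> 2. For $j=0,\dots,J-1$:
>    - (a) Set $\pi_j=\mu2^{-j}$ and open a slot for stage $j$.
>    - (b) Choose $(a,t)\ne0$ such that $V^TWc=0$, where $c$ holds $a$ in the slots of the basis vectors, $t$ in the slot of stage $j$, and zeros elsewhere.
>    - (c) Set $x=RVa+th_j/\pi_j$, compute $\tilde u\approx Mx$, and set $\tilde F=Va+\hat u$.
>    - (d) If $\|\tilde F\|\le|t|/(16\mu)$, set $z\leftarrow z+(\pi_j/t)x$ and $h_{j+1}=h_j-(\pi_j/t)(x+\tilde u)$, and end stage $j$.
>    - (e) Otherwise divide $c$ and $\tilde F$ by $\|\tilde F\|$.
>    - (f) If $\|V^T\tilde F\|^2\le\frac12$, append the normalized vector $(I-VV^T)\tilde F$ to $V$, open a slot for it, and go to (b).
>    - (g) Otherwise set $\Lambda\leftarrow\Lambda+cc^T$, then $W\leftarrow W+(\tilde F-Wc)c^T\Lambda^{-1}$, and go to (b).
> 3. Return $z$.

Step 2(b) is a Galerkin condition for the model. It has one more unknown than equations, so it is always solvable. Each execution of Step 2(c) is called a *step* and costs two products. These products are taken at the candidate solution, whereas the Arnoldi process takes them at a basis vector. A residual lying mostly outside the basis enlarges the basis, and one lying mostly inside corrects the model. No additional product by $K$ is needed when $L\ne K$.

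We consider three implementations, and write $D=r+\log(1/\epsilon)$.

*Full-space implementation.* Take $S=R=I$, $\hat u=\tilde u$, $\hat\tau=\tau$ and $\Theta=1$.

*Sketched implementation.* Let $n'$ be the smallest power of two with $n'\ge n+m$, and set

$$\ell=\lceil n'/D+C\mu^2(m+\log n)\log m\rceil$$

for a sufficiently large absolute constant $C$. Let $S$ be zero-padding followed by an $\ell\times n'$ subsampled randomized Hadamard transform, or $S=I$ if $\ell\ge n'$. Take $R=S^T$, $\hat u=S\tilde u$, $\Theta=\sqrt D$ and $\hat\tau=\tau\sqrt D$. The map $S$ can be stored and applied in $O(n)$ space.

Errors aligned with the rows of $S$ are amplified by up to $\sqrt D$. The third implementation avoids this loss.

*Sampled implementation.* Fix a limit $T\ge r$ on the number of steps, and set

$$\ell=\lceil30T^2/\tau^4+(n+m)/T^2\rceil,\qquad\Theta=7T^{3/2}/\tau,\qquad\hat\tau=3\tau.$$

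A *sparse copy* of a long unit vector $g$ is the average of $\ell$ independent vectors, each equal to $e_i/[g]_i$ with probability $[g]_i^2$.

When the $i$-th nonzero product $\tilde u$ arrives, set $g_i=\tilde u/\|\tilde u\|$. Store independent sparse copies $\bar g_i$ and $\bar g_i^{(i+1)},\dots,\bar g_i^{(T)}$ of $g_i$, and extend a symmetric matrix $\Gamma$ by

$$\Gamma_{ii}=1+2\tau^2,\qquad\Gamma_{li}=g_i^T\bar g_l^{(i)}\quad(l<i). \tag{2.6}$$

The long vector $g_i$ is discarded at the end of the step.

Vectors of $\mathcal H$ are stored as linear combinations of symbols $\hat g_i$, with inner products given by $\Gamma$. We set $R\hat g_i=\bar g_i$ and $\hat u=\|\tilde u\|\hat g_i$, or $\hat u=0$ if $\tilde u=0$. The run is abandoned if $\Gamma$ ceases to be positive definite or if more than $T$ steps are requested. Lemma 3.4 will identify the space and the maps behind these rules.

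## 3 Convergence with inexact products

In this section, constants in $O(\cdot)$ depend only on $\mu$. The first three lemmas are deterministic. They apply to any finite initial segment of a run for which (2.3)–(2.5) hold, even if $\mathcal H$, $S$ and $R$ are identified only afterwards.

At stage $j$, for $w\in\mathcal H$ and $t\in\mathbb R$, write

$$u=M(Rw+th_j/\pi_j),\qquad F=w+Su. \tag{3.1}$$

For $w=Va$, condition (2.5) gives $\|\tilde F-F\|\le\hat\tau\|u\|$. We first bound $u$ without any reference to $\kappa$.

**Lemma 3.1** *Suppose that $\|Nh_j\|\le\pi_j$. Then*

$$\|u\|\le2\|NRF\|+2|t|\le4\mu\|F\|+2|t|. \tag{3.2}$$

*Moreover, there are a matrix $\hat N$, independent of $j$, and a vector $y_j$ such that, for all $(w,t)$,*

$$F-w=\hat NF+ty_j,\qquad\|\hat N\|_F^2\le64r,\qquad\|y_j\|\le4. \tag{3.3}$$

**Proof.** Substitute $w=F-Su$ in the definition of $u$, add $Mu$ to both sides, and multiply by $A^{-1}$. This gives

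$$u=NRF+tNh_j/\pi_j-N(RS-I)u,$$

and (3.2) follows from (2.3) and (2.4).

In particular, $F=0$ and $t=0$ imply $u=0$, and hence $w=0$. Thus $\hat A=I+SMR$ is nonsingular, and the identity in (3.3) holds with $\hat N=I-\hat A^{-1}$ and $y_j=\hat A^{-1}SMh_j/\pi_j$. Every pair $(F,t)$ arises from some $(w,t)$, and

$$\|\hat NF+ty_j\|=\|Su\|\le4\|NRF\|+4|t|.$$

Taking $t=0$ gives $\|\hat N\|_F\le4\|NR\|_F$, and taking $F=0$ gives $\|y_j\|\le4$. □

The residual $h_j$ may initially grow in norm. The next lemma shows that the refinement nevertheless converges, because the bound on $\|Nh_j\|$ is halved at each stage.

**Lemma 3.2** *At every stage that is reached, $\|Nh_j\|\le\pi_j$, and $t\neq0$ whenever the test in Step 2(d) succeeds. If all $J$ stages are completed, then*

$$\|h-Az\|\le5\mu\tau+\epsilon. \tag{3.4}$$

**Proof.** We have $\|Nh_0\|\le\mu=\pi_0$. Assume that $\|Nh_j\|\le\pi_j$ and that the test succeeds. By (3.2),

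$$\|F\|\le\frac{|t|}{16\mu}+\hat\tau(4\mu\|F\|+2|t|),$$

so that $\|F\|\le|t|/(8\mu)$. If $t$ were zero, we would have $F=0$ and hence $Va=0$, contradicting $(a,t)\ne0$.

Rescale all quantities of this step so that $t=\pi_j$. Then

$$\|F\|\le\frac{\pi_j}{8\mu},\qquad\|u\|\le\tfrac52\pi_j,\qquad\|w\|\le\|F\|+2\|u\|\le\tfrac{41}8\pi_j.$$

Since $x=Rw+h_j$, the new residual is

$$h_{j+1}=-Rw-\tilde u=-RF+(RS-I)u-(\tilde u-u).$$

The first expression gives $\|h_{j+1}\|\le8\Theta\pi_j$. The second gives

$$\|Nh_{j+1}\|\le\tfrac14\pi_j+\left(\tfrac1{16}+\mu\tau\right)\tfrac52\pi_j\le\tfrac12\pi_j,$$

which completes the induction.

Finally, $h_{j+1}$ differs from $h_j-Ax$ by $\|\tilde u-u\|\le\frac52\tau\pi_j$ in norm. Summing over the stages,

$$\|h-Az\|\le\|h_J\|+\tfrac52\tau\sum_j\pi_j\le16\mu\Theta2^{-J}+5\mu\tau. \tag{3.5}$$

The choice of $J$ now gives (3.4). □

We next count the steps. Although every error may introduce a new direction, few directions can enter the basis.

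**Lemma 3.3** *The algorithm opens $O(r+J)$ slots, and its number of steps is*

$$O\!\left((r+J)\Big(1+\frac{\log\kappa}{\log(1/\hat\tau)}\Big)\right).$$

**Proof.** Consider a step that does not end a stage, and rescale all its quantities as in Step 2(e). Then $\|\tilde F\|=1$ and $|t|<16\mu$. By (3.2), $\|F\|\le1+\hat\tau(4\mu\|F\|+32\mu)$. We obtain successively

$$\|F\|\le2,\quad\|u\|\le40\mu,\quad\|\tilde F-F\|\le\nu,\quad\|c\|\le\|F\|+2\|u\|+|t|\le100\mu. \tag{3.6}$$

*Basis vectors.* If $v$ is appended in Step 2(f), then $v^Tw=0$ and $v^T\tilde F\ge1/\sqrt2$. By (3.3) and (3.6),

$$\tfrac12\le\tfrac1{\sqrt2}-\nu\le v^T(F-w)\le2\|\hat N^Tv\|+16\mu|y_j^Tv|.$$

Hence $\frac14\le8\|\hat N^Tv\|^2+512\mu^2(y_j^Tv)^2$. The appended vectors are orthonormal. If there are $k$ of them, Bessel's inequality gives

$$\frac k4\le8\|\hat N\|_F^2+512\mu^2\sum_j\|y_j\|^2=O(r+J).$$

The number $P\le k+J$ of slots is therefore $O(r+J)$.

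*Model updates.* Let $(c_i,\tilde F_i)$, $i=1,\dots,U$, be the pairs used in Step 2(g). Pad each $c_i$ with zeros to length $P$, and regard all slots as open from the start. This does not change the updates. After update $i$, we have $\Lambda_i=\beta I+\sum_{l\le i}c_lc_l^T$, and $W_i$ minimizes

$$\Phi_i(X)=\beta\|X\|_F^2+\sum_{l\le i}\|\tilde F_l-Xc_l\|^2.$$

Set $\omega_i=c_i^T\Lambda_{i-1}^{-1}c_i$. Since $\Phi_{i-1}(W_{i-1}+E)=\min\Phi_{i-1}+\mathrm{tr}(E\Lambda_{i-1}E^T)$, minimizing over $E$ gives

$$\min\Phi_i-\min\Phi_{i-1}=\frac{\|\tilde F_i-W_{i-1}c_i\|^2}{1+\omega_i}\ge\frac1{2(1+\omega_i)}. \tag{3.7}$$

The inequality holds because, for the basis current at that step, $V^TW_{i-1}c_i=0$ and $\|V^T\tilde F_i\|^2>\frac12$.

Let $B$ have the column $\hat Av$ in the slot of each basis vector $v$, and the column $SMh_j/\pi_j$ in the slot of stage $j$. Then $F=Bc$ at every step. Since $M=AN$ and $\|A\|\le2\sqrt\kappa$, each column of $B$ has norm at most $9\mu\sqrt\kappa$. Thus (3.6) gives $\Phi_U(B)\le(P+U)\nu^2$.

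Suppose that $\xi=U/P\ge1$. Summing (3.7) shows that the mean of the numbers $1/(1+\omega_i)$ is at most $4\nu^2$. Apply the arithmetic-geometric mean inequality first to these numbers and then to the eigenvalues of $\Lambda_U/\beta$:

$$(4\nu^2)^{-U}\le\prod_{i=1}^U(1+\omega_i)=\det(\Lambda_U/\beta)\le\left(1+\frac{10^4\mu^2\xi}{\beta}\right)^P\le\left(\frac{10^6\mu^4\kappa\,\xi}{\nu^2}\right)^P.$$

Since $\nu\le\frac18$, we have $(4\nu^2)^{-\xi}\ge2^\xi\nu^{-\xi}\ge\xi\nu^{-\xi}$. Therefore

$$\xi\le2+\frac{\log(10^6\mu^4\kappa)}{\log(1/\nu)},$$

and this bound also holds when $\xi<1$. There are at most $P+U$ steps, and $\log(1/\hat\tau)=O(\log(1/\nu))$. The result follows. □

It remains to justify the sampled implementation. We show that its approximate inner products are the exact inner products of slightly perturbed vectors in a larger space. Sampling then acts as one more forward error, which the method tolerates.

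**Lemma 3.4** *Let $\tau\le1/(1000\mu)$. With probability at least $9/10$, the matrix $\Gamma$ stays positive definite, and the steps performed by the sampled implementation are those of Algorithm 2.1 in a working space satisfying (2.3)–(2.5).*

**Proof.** A sparse copy $\bar g$ of a unit vector $g$ has mean $g$. For fixed $x$, a single sample has second moment at most $\|x\|^2$ in the direction $x$. Hence, for every fixed matrix $X$,

$$\mathbb E\|X(\bar g-g)\|^2\le\|X\|_F^2/\ell. \tag{3.8}$$

Let $G$ and $\bar G$ have as columns the $T'\le T$ vectors $g_i$ and $\bar g_i$ produced before the run ends or is abandoned.

The copy $\bar g_l^{(i)}$ is first read after $g_i$ has been delivered. We may therefore regard it as drawn at that moment, and (3.8) applies conditionally to each off-diagonal entry in (2.6). It also applies to $\bar g_i$ conditionally on $g_i$. Counting entries that are never produced as zero, we obtain

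$$\mathbb E\|\Gamma-G^TG-2\tau^2I\|_F^2\le\frac{T^2}\ell\le\frac{\tau^4}{30},$$

$$\mathbb E\|N(\bar G-G)\|_F^2\le\frac{Tr}\ell\le\frac{\tau^2}{30},\qquad\mathbb E\|\bar G-G\|_F^2\le\frac{T(n+m)}\ell\le T^3.$$

By Markov's inequality, with probability at least $9/10$,

$$\tau^2I\preceq\Gamma-G^TG\preceq3\tau^2I,\qquad\|N(\bar G-G)\|_F\le\tau,\qquad\|\bar G-G\|_F^2\le30T^3.$$

On this event $\Gamma$ is positive definite. Let $Z=(\Gamma-G^TG)^{1/2}$ and define

$$\mathcal H=\mathbb R^{n+m}\times\mathbb R^{T'},\quad Su=(u,0),\quad R(u,\zeta)=u+(\bar G-G)Z^{-1}\zeta,\quad\hat g_i=(g_i,Ze_i).$$

The vectors $\hat g_i$ have Gram matrix $\Gamma$ and satisfy $R\hat g_i=\bar g_i$. The implementation therefore computes exactly in this space.

Condition (2.3) holds because $S$ is an isometry and $RS=I$. Since $\|Z^{-1}\|\le1/\tau$, we have

$$\|NR\|\le\mu+1,\qquad\|NR\|_F^2\le r+1,\qquad\|R\|\le1+\sqrt{30}\,T^{3/2}/\tau,$$

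which gives (2.4). Finally, $\|Z\|\le\sqrt3\,\tau$, so

$$\|\hat u-Su\|\le\tau\|u\|+\sqrt3\,\tau(1+\tau)\|u\|\le3\tau\|u\|.$$

This is (2.5). □

We can now state the main convergence result.

**Theorem 3.5** *Let $0<\tau\le1/(1000\mu)$ and $0<\epsilon<1$, and set*

$$D=r+\log(1/\epsilon),\qquad\lambda=1+\frac{\log\kappa}{\log(1/\tau)}.$$

*Under the assumptions of Section 2, Algorithm 2.1 returns $z$ with*

$$\|h-Az\|\le(5\mu\tau+\epsilon)\|h\|$$

*at the following costs.*

| Implementation | Further condition | Products | Storage |
|---|---|---|---|
| full-space | none | $O(D\lambda)$ | $O(Dn+D^2)$ |
| sketched | $\tau\le1/(1000\mu D)$ | $O(D\lambda)$ | $O(n+D(m+\log n)\log m+D^2)$ |
| sampled | none | at most $2T$ | $O(n+(T/\tau)^4)$ |

*In the last row, $T=\lceil C_\mu(D+\log(\lambda/\tau))\lambda\rceil$, where $C_\mu$ depends only on $\mu$. The first implementation is deterministic. For the other two, the conclusions hold with probability at least $9/10$.*

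**Proof.** In all three cases $\tau\le\hat\tau\le\min(\sqrt\tau,1/(320\mu))$. Whenever (2.3)–(2.5) hold, Lemma 3.3 therefore bounds the number of steps by $O((r+J)\lambda)$, and Lemma 3.2 gives the accuracy.

In the full-space case the conditions are immediate, and $r+J=O(D)$.

For the sketched case we use the following result (Tropp, 2011, Boutsidis and Gittens, 2013). Let $\Pi$ be the orthogonal projector on a fixed subspace of dimension at most $k$, where $k\ge2$, and let $0<\delta\le\frac12$. There is an absolute constant $C'$ such that, if $C'\delta^{-2}(k+\log n')\log k\le\ell\le n'$, then $\|\Pi(S^TS-I)\Pi\|\le\delta$ with probability at least $9/10$.

Apply this with $\delta=1/(16\mu)$ to $\mathrm{range}(M)+\mathrm{range}(M^T)$, whose dimension is at most $3m$. Then $\|S\Pi\|\le2$. We also have $N=N\Pi$ and $\|S\|\le\sqrt D$, and (2.3)–(2.5) follow. Again $r+J=O(D)$, so the storage is $O(n+D\ell+D^2)$.

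In the sampled case, $J=O(\log(T/(\tau\epsilon)))$. On the event of Lemma 3.4, the number of steps performed is thus $O((D+\log(T/\tau))\lambda)$. For the stated $T$,

$$\log(T/\tau)=O\big((1+\log C_\mu)(D+\log(\lambda/\tau))\big).$$

The number of steps is therefore less than $T$ when $C_\mu$ is large enough, and the run is not abandoned. The sparse copies occupy $O(T^2\ell)=O(n+T^4/\tau^4)$ scalars. The remaining data are $O(1)$ long vectors and $O(T^2)$ coefficients. □

The proof also yields a variable accuracy scheme. Suppose that the product ending stage $j$ is recomputed with tolerance

$$\tau_j=\min\big(\tau,\ (3/2)^j\epsilon/(10\mu)\big)$$

before $h_{j+1}$ is formed. The term $5\mu\tau$ in (3.5) then becomes $\frac52\sum_j\tau_j\pi_j\le\epsilon$. Any relative residual $2\epsilon$ is thus reached with only $O(1+\log(1/\epsilon))$ products more accurate than $\tau$.

## 4 A lower bound on the number of products

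We now take $L=K$ and show that the factor $\lambda$ cannot be avoided. We use three published estimates, valid for $t>0$. If $G_0$ is a $p\times p$ standard Gaussian matrix, then

$$\mathbb P(\|G_0\|>3\sqrt p)\le e^{-p/2},\qquad\mathbb P(\sigma_{\min}(G_0)\le t)\le2.35\sqrt p\,t \tag{4.1}$$

(Davidson and Szarek, 2001, Sankar, Spielman and Teng, 2006). If $G$ is a $(p-1)\times p$ standard Gaussian matrix with $p\ge3$, then

$$\mathbb P(\sigma_{p-1}(G)\le t)\le pt^2 \tag{4.2}$$

(Halko, Martinsson and Tropp, 2011, Proposition A.3).

Our first step concerns exact products, and uses the conditioning technique of Braverman et al. (2020).

**Lemma 4.1** *Let $G$ be a $(p-1)\times p$ standard Gaussian matrix, with $p\ge4$. If an algorithm makes at most $p/4$ exact products by $G$ or $G^T$ and returns a unit vector $s$, then*

$$\mathbb P(\|Gs\|\le\delta)\le5p\delta\qquad(0<\delta\le1).$$

**Proof.** Fix the algorithm's random numbers and let it also compute $Gs$. Let $\mathcal F$ and $\mathcal F'$ be the spans of the vectors multiplied by $G$ and by $G^T$. Each product reveals linear functionals of $G$ chosen from the earlier answers. By induction, conditionally on all answers, the block $P_{\mathcal F'}^\perp GP_{\mathcal F}^\perp$ is still standard Gaussian and the rest of $G$ is known.

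Since $p/4+1<p-1$, we can choose, as a function of the answers, a unit vector $u$ orthogonal to $\mathcal F'+G\mathcal F$. Conditionally, $u^TG$ is a standard Gaussian vector in $\mathcal F^\perp$, independent of $(I-uu^T)G$. The latter matrix has rank at most $p-2$, so its kernel contains a unit vector $x\perp s$.

Given the answers and $(I-uu^T)G$, the quantity $\|Gx\|=|u^TGx|$ is the modulus of a centred normal variable of variance at most one. It is therefore at most $\delta$ with probability at least $2\delta/5$.

If both $\|Gs\|$ and $\|Gx\|$ are at most $\delta$, then $\sigma_{p-1}(G)\le\sqrt2\,\delta$. By (4.2),

$$\tfrac25\delta\ \mathbb P(\|Gs\|\le\delta)\le2p\delta^2.\qquad\square$$

We now hide this problem behind a dominant block, in such a way that making many useful products costs of order $\log\kappa$ digits for each of them.

**Theorem 4.2** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $n\ge m\ge m_0$ and $m^8\le\kappa\le\exp(2^m)$. Consider a possibly randomized algorithm that accesses $K$ only through products by $K$ and $K^T$ satisfying (1.2), with adaptively chosen tolerances $\tau_i\in(0,1)$. Suppose that, for all $K$ with $\|K\|^2\le\kappa$, all $d$ and all admissible errors, it returns with probability at least $2/3$ a vector $s$ such that*

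$$f(s)-\min f\le\tfrac14f(0). \tag{4.3}$$

*Then its worst-case number of products is at least $cm$, and the worst-case value of $\sum_i\log(2/\tau_i)$ is at least $cm\log\kappa$.*

**Proof.** Let $p=\lfloor m/2\rfloor$ and $B=10^{-4}m\log\kappa$. Suppose that the algorithm always makes at most $p/4$ products, or that it always satisfies $\sum_i\log(2/\tau_i)\le B$. We force it to stop within this budget even on inadmissible answers. We shall derive a contradiction for large $m$.

*The instance.* Let $G_0$ be a $p\times p$ standard Gaussian matrix, with first row $g^T$ and remaining rows $G$. Let $X$ and $Y$ be $p\times p$ matrices with $\mathcal N(0,1/(9p))$ entries, all entries of the three matrices being independent. Set

$$\sigma=\sqrt\kappa/4,\qquad H=3p^{7/2}\le\sigma,\qquad K_0=\mathrm{diag}(p,p^3,\dots,p^3)\,G_0,$$

$$K=\begin{pmatrix}I&0\\X&I\end{pmatrix}\begin{pmatrix}\sigma I&0\\0&K_0\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix},\qquad d=\begin{pmatrix}0\\e_1\end{pmatrix}.$$

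We pad with zeros to size $m\times n$ and ignore the added coordinates. For $s=(s_1,s_2)$,

$$Ks=(\sigma t,\ \sigma Xt+K_0s_2),\qquad\text{where}\quad t=s_1+Ys_2. \tag{4.4}$$

By (4.1), the event

$$\mathcal E=\{\|X\|\le1,\ \|Y\|\le1,\ \|G_0\|\le3\sqrt p,\ \sigma_{\min}(G_0)\ge p^{-3/4}\}$$

has probability tending to one. On $\mathcal E$ and for large $p$, we have $\|K_0\|\le H$, $\|K\|\le\sqrt\kappa$ and $\sigma_{\min}(K)\ge p^{1/4}/4\ge5$.

On $\mathcal E$ it follows that $\min f\le\|K^{-1}d\|^2\le1/25$. Then (4.3) and (4.4) imply

$$\|K_0s_2-e_1\|\le\sqrt2\,\|Ks-d\|<4/5.$$

Thus $p|g^Ts_2|\ge1/5$ and $p^3\|Gs_2\|\le4/5$. Since $\|g\|\le3\sqrt p$, success on $\mathcal E$ requires

$$s_2\ne0\qquad\text{and}\qquad\|Gs_2\|\le12p^{-3/2}\|s_2\|. \tag{4.5}$$

*The errors.* For each tolerance $\tau$, fix a finite set $\mathcal N_\tau\subset\mathbb R^{2p}$ containing a point within $\tau\|y\|/3$ of every $y$ with $\frac12\le\|y\|\le2\sqrt\kappa$. Covering each dyadic shell separately gives, for large $m$,

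$$|\mathcal N_\tau|\le(13/\tau)^m\log\kappa\le(26/\tau)^m. \tag{4.6}$$

We maintain a subspace $\mathcal F\subset\mathbb R^p$, initially zero. A request for $Ks$ with tolerance $\tau$ is called *revealing* if

$$2H\,\mathrm{dist}(s_2,\mathcal F)>\tau\sigma\|s_1+Ys_2\|. \tag{4.7}$$

In that case we add $s_2$ to $\mathcal F$. In either case, we then form

$$y'=(\sigma t,\ \sigma Xt+K_0P_{\mathcal F}s_2)$$

and return $\|s\|$ times the point of $\mathcal N_\tau$ nearest to $y'/\|s\|$. The answer to $s=0$ is zero. Products by $K^T$ are treated in the same way, with a second subspace and with $(X,Y,K_0)$ replaced by $(Y^T,X^T,K_0^T)$.

These answers are admissible on $\mathcal E$. For a revealing request, $y'=Ks$. For any other request,

$$\|y'-Ks\|\le H\,\mathrm{dist}(s_2,\mathcal F)\le\tfrac12\tau\sigma\|t\|\le\tfrac12\tau\|Ks\|.$$

Hence $y'/\|s\|$ lies in the region covered by $\mathcal N_\tau$. The rounding adds an error of at most $\tau\|y'\|/3\le\tau\|Ks\|/2$.

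*Many revealing requests are needed.* Given $X$, $Y$ and $g$, all answers can be computed with one exact product by $G$ or $G^T$ per revealing request. By Lemma 4.1, the probability of obtaining (4.5) with at most $p/4$ revealing requests is at most $60p^{-1/2}$.

*Many revealing requests are unlikely.* Under the first budget there cannot be more than $p/4$ of them, so assume the second. Fix the algorithm's random numbers. A *record* lists the answers of a complete run and marks which requests were revealing. It determines all submitted vectors, tolerances and subspaces.

By (4.6), a request with tolerance $\tau$ has at most $(2/\tau)^{6m}$ possible marked answers. Induction on the tree of records shows that there are at most $e^{6mB}$ records.

Fix a record that can occur. The vectors $s_2$ of its revealing requests to $K$ are linearly independent. Let $q_1,q_2,\dots$ be their Gram–Schmidt orthonormalization. The vectors $Yq_i$ are independent, with law $\mathcal N(0,I/(9p))$. For the $i$-th of these requests, (4.7) confines $Yq_i$ to a ball of radius $\rho=2H/(\sigma\tau)$, whose centre is determined by $Yq_1,\dots,Yq_{i-1}$.

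The density of $Yq_i$ is at most $(9p/(2\pi))^{p/2}$, and the ball has volume at most $(2\pi e/p)^{p/2}\rho^p$. Since $2p\le\kappa^{1/8}$, the conditional probability of (4.7) is at most

$$(5\rho)^p\le\big(11\kappa^{-1/16}/\tau\big)^p\le\kappa^{-p/16}(2/\tau)^{2m}.$$

The same bound holds for revealing requests to $K^T$, which involve the independent matrix $X$. A fixed record with more than $p/4$ revealing requests therefore has probability at most $\kappa^{-p^2/64}e^{2mB}$. Summing over records, the probability of more than $p/4$ revealing requests is at most

$$\exp\!\left(8mB-\frac{p^2\log\kappa}{64}\right),$$

which tends to zero as $m\to\infty$.

Under either budget, the probability that $\mathcal E$ and (4.3) both hold thus tends to zero. By assumption it is at least $\frac23\mathbb P(\mathcal E)$, a contradiction. □

The two theorems together determine the cost of the problem.

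**Corollary 4.3** *Let $L=K$, $n\ge m\ge m_0$, $m^8\le\kappa\le\exp(2^m)$ and $0<\tau\le10^{-3}$. The smallest worst-case number of products of tolerance $\tau$ with which (4.3) can be ensured with probability $2/3$ is*

$$\Theta\!\left(m\Big(1+\frac{\log\kappa}{\log(1/\tau)}\Big)\right),$$

*with absolute constants. This order is attained with storage $O(n)+\mathrm{poly}(m,\log\kappa)$.*

**Proof.** The lower bound is Theorem 4.2 with all $\tau_i=\tau$.

For the upper bound, apply Theorem 3.5 with $\mu=1$, $r=2m$ and $\epsilon=1/4$, stopping any run that exceeds the stated costs. Then $D=O(m)$, and (2.2) gives (4.3). If $\tau\le1/(1000D)$, the sketched implementation uses $O(m\lambda)$ products and storage $O(n+m^2\log m)$. Otherwise $1/\tau=O(m)$ and $\log(\lambda/\tau)=O(m)$. The sampled implementation then has $T=O(m\lambda)$ and storage $O(n+(m^2\log\kappa)^4)$. □

In this range, termination in $O(m)$ products is therefore possible exactly when $\tau\le\kappa^{-\Omega(1)}$. The necessity applies in particular to Krylov methods stopped after $m+1$ iterations.

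Two small examples complete the picture. First, the term of order $\tau$ in Theorem 3.5 is unavoidable. For $d=1$ and the scalars $K=2$ and $K=2(1+\tau)$, multiplication by $2$ is admissible in both cases. The two minimizers differ by at least $\tau/10$.

Second, the forward-error model is essential. Suppose instead that the error in a product with $x$ may be as large as $\tau\|K\|\|x\|$, where $\tau\ge\kappa^{-1/2}$. The two matrices $\mathrm{diag}(\sqrt\kappa,\pm1)$ can then give identical answers. For $d=e_2$, no vector satisfies (4.3) for both, so no number of products suffices.

## 5 Conclusions and perspectives

The two advantages of range-space methods, few products and few long vectors, survive forward errors whose size is independent of the conditioning. This holds for all symmetric problems, and for unsymmetric ones with bounded $\mu$. For least-squares problems in the range of Corollary 4.3, inexactness multiplies the optimal number of products by a factor of order $1+\log\kappa/\log(1/\tau)$. Neither additional storage nor a variable accuracy strategy can reduce the total number of digits below order $m\log\kappa$.

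These are complexity results, and we have not tested the method numerically. The constants are large, and the fourth-power term makes the sampled implementation economical only for very large $n$. The sketched implementation has storage close to that of range-space Krylov methods, but needs a tolerance of order $1/D$. It would be valuable to obtain this storage at a fixed tolerance, or to do so deterministically.

Other open questions include the effect of rounding outside the products, the lower bound for $\kappa<m^8$, and whether the same costs are compatible with a monotonically decreasing objective, which Algorithm 2.1 does not guarantee.
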